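# The Kernel Query Complexity of the Effective Dimension and the Log-Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective dimension of a kernel matrix, which is the sum of its ridge leverage scores, controls the statistical and computational cost of kernel methods. The regularized log-determinant plays the same role for Gaussian processes. Nearly tight bounds are known on the number of kernel evaluations needed for ridge regression and for low-rank approximation. To our knowledge, none were known for computing these two numbers.

We determine both complexities. For an $n\times n$ positive semidefinite matrix of effective dimension at most $d$, estimating either quantity to relative error $\varepsilon$ takes
$$\Theta\big(nd+d\sqrt n/\varepsilon\big)$$
entry queries, whenever this is at most $n^2/\log^3 n$. In the remaining range our bounds match up to a factor of $\log n$. Thus relative error $n^{-1/2}$ costs no more than a constant-factor estimate, and the log-determinant can be computed to additive error $1$ from $o(n^2)$ entries for $d$ up to nearly $n^{3/4}$. The lower bounds hold for adaptive randomized algorithms that see exact entries.

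## 1 Introduction

Kernel methods represent $n$ data points by a positive semidefinite (PSD) matrix $K\in\mathbb R^{n\times n}$ of pairwise similarities. On large datasets even writing down this matrix is too expensive. A basic measure of the cost of a kernel algorithm is therefore the number of entries it reads [7, 11].

Given a regularization parameter $\lambda>0$, two summaries of $K$ recur throughout learning theory:
$$d_\lambda(K)=\operatorname{tr}\big(K(K+\lambda I)^{-1}\big),\qquad \Gamma_\lambda(K)=\log\det(I+K/\lambda).$$
The first is the *effective dimension*. It governs the variance of kernel ridge regression [6] and the number of landmarks used by the Nyström method [1, 14]. The second is the complexity term in the marginal likelihood of a Gaussian process, and is twice the information gain used in Bayesian optimization [17]. We always have $d_\lambda\le\Gamma_\lambda\le \operatorname{tr}(K)/\lambda$.

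Recursive leverage score sampling estimates $d_\lambda$ to a constant factor from $\widetilde O(nd_\lambda)$ entries [14]. Comparing two models calls for far greater accuracy, and the usual tools provide it at a high price. A Nyström approximation alone misses the tail of the spectrum: if $K$ is a multiple of the identity, $s$ landmarks capture only an $s/n$ fraction of either quantity. Evaluating the quantity on a $(1\pm\varepsilon)$ spectral sample costs $\widetilde O(nd_\lambda+d_\lambda^2/\varepsilon^4)$ entries under the standard analysis, which saves nothing once $\varepsilon\le\sqrt{d_\lambda/n}$. Stochastic trace estimators [13, 19, 20] multiply $K$ by dense vectors and so read all of it. In the other direction, lower bounds for regression [11] use the fact that the output has $n$ coordinates, and do not apply to a single number.

### 1.1 Our contributions

We settle how many entries are needed, in the following standard model.

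**Definition 1.1 (Kernel query complexity).** Let $F\in\{d_\lambda,\Gamma_\lambda\}$. We write $Q_F(n,d,\varepsilon)$ for the least $q$ for which some randomized algorithm adaptively reads at most $q$ entries and has the following guarantee. For every PSD $K\in\mathbb R^{n\times n}$ with $d_\lambda(K)\le d$, its output satisfies $|\widehat F-F(K)|\le\varepsilon F(K)$ with probability at least $2/3$.

Rescaling $K$ shows that $Q_F$ does not depend on $\lambda$.

**Theorem 1.2 (Main result).** *Let $1\le d\le n$, let $0<\varepsilon\le1/2$, and put $q^\star=nd+d\sqrt n/\varepsilon$. For both choices of $F$,*
$$Q_F(n,d,\varepsilon)=\Theta(q^\star)\qquad\text{whenever } q^\star\le n^2/\log^3n .$$
*For all parameter values, $Q_F$ is $\Omega(\min\{q^\star,n^2\})$ and $O(\min\{q^\star\log n,n^2\})$.*

**(1) Approximation algorithm.** The upper bound needs no prior knowledge of the effective dimension.

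**Theorem 1.3 (Estimating both quantities; informal version of Theorem 3.1).** *For $s\ge 1+d_\lambda$, a budget of $O(ns+s^2\log^3n)$ queries suffices to estimate either quantity to additive error $O\big(d_\lambda^2/(s\sqrt n)\big)$.*

We first remove a Nyström approximation of rank $O(s)$ and expand the remaining contribution as a power series in the residual. We then estimate each term without bias from products of small random blocks of the residual. The blocks have side $O(s)$, so the budget pays for about $n/s$ independent repetitions.

**(2) Hardness results.** The two terms of $q^\star$ come from different obstructions.

**Theorem 1.4 (Lower bounds; informal version of Theorems B.2 and B.5).** *For $d\le s\le n/2$, additive error of order $d^2/(s\sqrt n)$ requires $\Omega(ns)$ queries, even on $0/1$ matrices. On general PSD matrices, relative error $1/2$ already requires $\Omega(nd)$ queries.*

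The matrices behind the second statement are very ill-conditioned. Some such feature is necessary, because bounded kernels with large $\lambda$ admit cheaper constant-factor estimates [16]. We do not determine this finer dependence on $\lambda$. For additive error below a constant multiple of $\sqrt d$, however, all our lower bounds hold on $0/1$ matrices with $\lambda\ge1$.

**(3) Log-determinants to additive error.** Likelihood comparisons depend on differences of log-determinants, so additive error is the natural goal there.

**Corollary 1.5.** *Let $10^4\le d\le n$. Estimating $\Gamma_\lambda(K)$ to additive error $1$, given that $d_\lambda(K)\le d$, takes $\Theta(nd+d^2\sqrt n)$ queries if $d\le n^{3/4}/\log^{3/2}n$. It takes $\Theta(n^2)$ queries if $d\ge n^{3/4}$.*

For this task, the spectral sampling bound above is subquadratic only for $d$ below $n^{1/3}$.

### 1.2 Related work

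Learning with few kernel evaluations was studied by Cesa-Bianchi, Mansour and Shamir [7]. El Alaoui and Mahoney [1] asked whether the effective dimension is a lower bound on the cost of approximate kernel ridge regression. Fernandez, Woodruff and Yasuda [11] proved a nearly tight $\Omega(nd_\lambda/\varepsilon)$ bound for approximating the regression solution. Theirs is the closest lower bound to ours, and our $0/1$ instances adapt their hidden clusters. Bakshi, Chepurko and Woodruff [3] obtained the nearly optimal query bound for PSD low-rank approximation.

The closest algorithms compute ridge leverage scores and obtain the effective dimension as a by-product [5, 14, 16]. Avron, Clarkson and Woodruff [2] give a constant-factor estimate when the data matrix is explicit. Bartels et al. [4] estimate kernel log-determinants by stopping a Cholesky factorization early.

Several of our techniques have precedents. Removing a low-rank part before estimating a trace is the idea behind Hutch++ [13], and Wenger et al. [20] use preconditioners in this way for log-determinants. Both work with matrix-vector products. Kong and Valiant [12] estimate spectral moments from cycles in a Gram matrix. Padmanabhan, Woodruff and Zhang [15] estimate a sum of importance scores by sampling according to cheaper surrogates, as we do. Our landmark routine combines [14] with the uniform sampling argument of Cohen et al. [8] and the sparsifier of Cohen, Nelson and Woodruff [9]. The anti-concentration step in our lower bound is Erdős's antichain argument [10].

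## 2 Notation and preliminaries

We assume $n\ge3$. Logarithms are natural unless marked otherwise, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. All hidden constants are absolute. On PSD matrices, $M\mapsto d_\mu(M)$ is concave and is nondecreasing in the order $\preceq$. Comparing eigenvalue by eigenvalue gives
$$d_\mu(M)\le(\lambda/\mu)\,d_\lambda(M)\qquad(0<\mu\le\lambda).\tag{2.1}$$

**Scores and sketches.** Fix a factorization $K=\Phi^\top\Phi$ with $\Phi\in\mathbb R^{n\times n}$, and call its columns $\phi_i$. A *family* is a list of at most $n$ vectors $v_i$, each a known multiple of a column of $\Phi$. One inner product between such vectors costs one query.

The covariance of a family is $C=\sum_iv_iv_i^\top$. Its ridge leverage scores at level $\mu$ are $\tau_i=v_i^\top(C+\mu I)^{-1}v_i\in[0,1]$, and they sum to $d_\mu(C)$. Note that $d_\mu(\Phi\Phi^\top)=d_\mu(K)$. An *$\alpha$-sketch* is a rescaled subfamily whose covariance $\widehat C$ satisfies
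$$\alpha^{-1}(C+\mu I)\preceq\widehat C+\mu I\preceq\alpha(C+\mu I).$$
If the $s$ vectors of a sketch form the columns of $V$, then
$$v^\top(\widehat C+\mu I)^{-1}v=\mu^{-1}\big(\|v\|^2-v^\top V(V^\top V+\mu I)^{-1}V^\top v\big).\tag{2.2}$$
Once $V^\top V$ is known, evaluating (2.2) costs $s+1$ queries.

**Fact 2.1 (Recursive sampling [14]).** *Consider a family of $N$ vectors, and let $k=1+d_\mu(C)$. There is an algorithm that, given only $\mu$, with probability at least $0.995$ returns a $2$-sketch of size $O(k\log(2k))$ using $O(Nk\log(2k))$ queries.*

**Fact 2.2 (Sampling by overestimates).** *Let $u_i\ge\tau_i$. Keep each $v_i$ independently with probability $\pi_i=\min\{1,c_0u_i\log n\}$, where $c_0$ is a large constant, and rescale it by $\pi_i^{-1/2}$. With probability at least $0.995$, the result is a $2$-sketch of size $O(\log n\sum_iu_i)$ with $d_\mu(\widehat C)=O(d_\mu(C))$.*

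The sketch property is the usual application of the matrix Bernstein inequality [18] to the vectors $(C+\mu I)^{-1/2}v_i$. The other two claims follow from Markov's inequality, since concavity gives $\mathbb E\,d_\mu(\widehat C)\le d_\mu(C)$.

**Fact 2.3 (Deterministic sparsification [9]).** *Suppose $\sum_ix_ix_i^\top\preceq I$ and $\sum_i\|x_i\|^2\le k$, with $k\ge1$. One can compute weights $\omega_i\ge0$, of which $O(k)$ are nonzero, such that $\|\sum_i(\omega_i-1)x_ix_i^\top\|\le1/2$.*

**Nyström approximation.** For a set of landmarks $T\subseteq[n]$, let $P$ project onto the orthogonal complement of $\operatorname{span}\{\phi_i:i\in T\}$. Put
$$L=K_{:,T}K_{T,T}^{\dagger}K_{T,:},\qquad W=P\Phi,\qquad R=K-L=W^\top W .$$
Both $L$ and the *residual* $R$ are PSD. After the columns in $T$ have been read, $L$ is known and each entry of $R$ costs one query. The matrix $W$ is used only in the analysis.

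## 3 Approximating the effective dimension and the log-determinant

In this section we rescale $K$ so that $\lambda=1$. Given a probability vector $p$ and an integer $m$, a *sampling matrix* is
$$S=\frac1m\sum_{l=1}^m\frac{e_{a_l}e_{a_l}^\top}{p_{a_l}},\qquad a_1,\dots,a_m\text{ drawn independently from }p .$$

---

**Algorithm 1: Estimating $F\in\{d_1,\Gamma_1\}$**

**Input:** Entry access to a PSD matrix $K$, and an accuracy $\varepsilon>0$.

**Output:** A number $\widehat F$ with $|\widehat F-F(K)|\le\varepsilon\, d_1(K)$, with probability at least $0.9$.

1. Set $\rho_0=\min\{1/64,\ \varepsilon\sqrt n/2500\}$. Choose landmarks $T$ by Lemma 3.2 with $\mu=\rho_0/8$. Read the diagonal of $K$ and the columns in $T$.
2. Compute $B=I-(I+L)^{-1}$, $\bar B=I-(I+L)^{-2}$ and $D=\operatorname{tr}R+\operatorname{tr}\bar B$. If $D=0$, return $0$.
3. Set $p_a=(R_{aa}+\bar B_{aa})/D$, $\rho=\min\{\rho_0,D\}$ and $m=\lceil D/\rho\rceil$.
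4. If $F=d_1$, set $B_1=\bar B$ and $\gamma_j=(-1)^{j-1}$. If $F=\Gamma_1$, set $B_1=B$ and $\gamma_j=(-1)^{j-1}/j$. In both cases set $B_i=B$ for $i\ge2$.
5. For $j=1,\dots,J:=\lceil\log_2n\rceil+1$, let $\bar t_j$ be the average of $r_j=\lceil2^{-j}n/m\rceil$ independent copies of
$$\widehat t_j=\begin{cases}\operatorname{tr}R-\operatorname{tr}(S_1B_1S_1'R),&j=1,\\ \operatorname{tr}(M_1RM_2R\cdots M_jR),&j\ge2.\end{cases}$$
Here $M_i=S_i-S_iB_iS_i'$, and all $S_i,S_i'$ are fresh independent sampling matrices.
6. Return $\widehat F=F(L)+\sum_{j=1}^J\gamma_j\bar t_j$.

---

**Theorem 3.1.** *Let $K$ be PSD, let $\varepsilon>0$, and put $s=(1+d_1(K))\big(1+\frac1{\varepsilon\sqrt n}\big)$. With probability at least $0.9$, Algorithm 1 makes $O(ns+s^2\log^3n)$ queries and returns $\widehat F$ with*
$$|\widehat F-F(K)|\le\varepsilon\,d_1(K)\le\varepsilon F(K).$$
*A variant has the same guarantee with $O(ns\log n+s^2\log^2n)$ queries.*

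### 3.1 Reducing to traces of the residual

We defer the proof of the following lemma to Appendix A.

**Lemma 3.2 (Landmarks).** *Let $\mu>0$ and $k=1+d_\mu(K)$. There is an algorithm that, given only $\mu$, with probability at least $0.95$ uses $O(nk+k^2\log^3n)$ queries and finds $O(k)$ landmarks whose residual satisfies $\|R\|\le8\mu$. A variant uses $O(nk\log n)$ queries.*

For the rest of the section, condition on the success of Step 1. If $D=0$ then $K=0$, so assume $D>0$. We have $0\preceq B\preceq\bar B\preceq I$ and $\bar B=2B-B^2$. Hence $\operatorname{tr}\bar B\le2d_1(L)\le2d_1(K)$. Since $\|R\|\le1$, we also have $\operatorname{tr}R\le2d_1(R)\le2d_1(K)$. Together with $\|R\|\le\operatorname{tr}R\le D$, this gives
$$D\le4d_1(K),\qquad\|R\|\le\rho\le\frac1{64},\qquad \frac D\rho\le m\le\frac{2D}\rho,\qquad m\le1+\frac{4d_1(K)}{\rho_0}.\tag{3.1}$$

Define
$$X_i=W(I-B_i)W^\top,\qquad t_j=\operatorname{tr}(X_1X_2\cdots X_j).$$

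**Lemma 3.3.** *We have $F(K)=F(L)+\sum_{j\ge1}\gamma_jt_j$ and $|t_j|\le D\rho^{j-1}$.*

*Proof.* Since $0\preceq X_i\preceq WW^\top$, we have $\|X_i\|\le\rho$ and $\operatorname{tr}X_i\le D$. This proves the bound on $t_j$.

Let $A=I+L$ and $X=WA^{-1}W^\top$, so that $I+K=A+W^\top W$. The determinant lemma gives
$$\Gamma_1(K)=\Gamma_1(L)+\operatorname{tr}\log(I+X).$$
The Woodbury identity gives $(I+K)^{-1}=A^{-1}-A^{-1}W^\top(I+X)^{-1}WA^{-1}$. Since $d_1(K)=n-\operatorname{tr}(I+K)^{-1}$, it follows that
$$d_1(K)=d_1(L)+\operatorname{tr}\big(WA^{-2}W^\top(I+X)^{-1}\big).$$
As $\|X\|<1$, both expressions expand into the stated series. ∎

### 3.2 Estimating the traces

If $p_a=0$, then column $a$ of $W$ and of every $B_i^{1/2}$ vanishes. We ignore such indices.

Call a random matrix a *link* if it has one of the forms
$$WSW^\top,\qquad WSB_i^{1/2},\qquad B_i^{1/2}SW^\top,$$
where $S$ is a sampling matrix. The next lemma is the main variance estimate.

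**Lemma 3.4 (Cycles of links).** *If $Z_1,\dots,Z_\ell$ are independent links and $\ell\ge2$, then*
$$\operatorname{Var}\operatorname{tr}(Z_1\cdots Z_\ell)\le\ell\rho^2D\,(2\rho)^{\ell-1}.$$

*Proof.* We first show that every link $Z$ and every fixed matrix $M$ satisfy
$$\|\mathbb EZZ^\top\|,\ \|\mathbb EZ^\top Z\|\le2\rho,\qquad\mathbb E\|Z\|_F^2\le2\rho D,\qquad\operatorname{Var}\operatorname{tr}(ZM)\le\rho^2\|M\|_F^2.\tag{3.2}$$
These claims are invariant under transposing $Z$. We may therefore take $Z=WSV^\top$ with $V\in\{W,B_i^{1/2}\}$. In both cases $\|V\|\le1$, and the columns of $V$ satisfy $\|v_a\|^2\le Dp_a$. The columns $w_a$ of $W$ satisfy the same bound.

The matrix $Z$ is the average of $m$ independent copies of $w_av_a^\top/p_a$, whose mean is $WV^\top$. Using $D/m\le\rho$, we get
$$\mathbb EZZ^\top\preceq WV^\top VW^\top+\frac1m\sum_a\frac{\|v_a\|^2}{p_a}w_aw_a^\top\preceq(1+\rho)WW^\top,$$
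$$\mathbb EZ^\top Z\preceq VW^\top WV^\top+\frac1m\sum_a\frac{\|w_a\|^2}{p_a}v_av_a^\top\preceq2\rho\,VV^\top .$$
Since $\|W\|^2\le\rho$ and $\|V\|_F^2\le D$, the first two claims in (3.2) follow. For the third,
$$\operatorname{Var}\operatorname{tr}(ZM)\le\frac1m\sum_a\frac{(v_a^\top Mw_a)^2}{p_a}\le\frac Dm\|MW\|_F^2\le\rho^2\|M\|_F^2 .$$

By (3.2), $\mathbb E\|ZM\|_F^2\le2\rho\|M\|_F^2$ for every fixed $M$. By induction, a product of $\ell-1$ independent links has expected squared Frobenius norm at most $(2\rho)^{\ell-1}D$. The Efron–Stein inequality and cyclicity of the trace now give
$$\operatorname{Var}\operatorname{tr}(Z_1\cdots Z_\ell)\le\sum_{i=1}^\ell\rho^2\,\mathbb E\|Z_{i+1}\cdots Z_\ell Z_1\cdots Z_{i-1}\|_F^2\le\ell\rho^2D(2\rho)^{\ell-1}.\qquad∎$$

**Lemma 3.5.** *One copy of $\widehat t_j$ costs at most $2jm^2$ queries, and*
$$\mathbb E\,\widehat t_j=t_j,\qquad\operatorname{Var}\widehat t_j\le4096\,j\,8^{-j}\rho^3D .$$

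*Proof.* Let $j\ge2$. The matrix $M_i$ is known, and it has at most $m$ nonzero rows and $2m$ nonzero columns. Each of the $j$ occurrences of $R$ lies between two such matrices in cyclic order, so only $2m^2$ of its entries matter. By cyclicity,
$$\widehat t_j=\operatorname{tr}\prod_{i=1}^j\Big(WS_iW^\top-(WS_iB_i^{1/2})(B_i^{1/2}S_i'W^\top)\Big).$$
The factors are independent and have means $X_i$, so $\mathbb E\,\widehat t_j=t_j$.

Expanding the product gives $2^j$ signed traces. Each is the trace of a product of $\ell$ independent links, with $j\le\ell\le2j$. By Lemma 3.4 and $2\rho\le1/32$, each has variance at most $4j\rho^3D\cdot32^{2-j}$. The variance of their sum is at most $4^j$ times this, which is the stated bound.

For $j=1$, the number $\operatorname{tr}R$ is known exactly. The other term needs $m^2$ entries and is the trace of a product of two independent links. It has mean $\operatorname{tr}(WB_1W^\top)$ and variance at most $4\rho^3D$. ∎

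### 3.3 Proof of Theorem 3.1

**Accuracy.** By Lemma 3.3, truncating the series causes a bias of at most $2D\rho^J\le\rho D/\sqrt n$. By Lemma 3.5, independence and (3.1),
$$\operatorname{Var}\widehat F\le\sum_{j=1}^J\frac{\operatorname{Var}\widehat t_j}{r_j}\le\frac{4096\,m\rho^3D}n\sum_{j\ge1}j4^{-j}\le\frac{3641\,\rho^2D^2}n .$$
The root mean squared error is therefore at most
$$\frac{61\rho D}{\sqrt n}\le\frac{244\,\rho_0\,d_1(K)}{\sqrt n}\le\frac{\varepsilon\,d_1(K)}{10}.$$
So the error exceeds $\varepsilon d_1(K)$ with probability at most $0.01$. Step 1 fails with probability at most $0.05$.

**Queries.** By (2.1), $1+d_\mu(K)\le1+8d_1(K)/\rho_0=O(s)$. Hence Step 1 costs $O(ns+s^2\log^3n)$ queries, or $O(ns\log n)$ in the variant. By (3.1), $m=O(s)$, and Step 5 costs at most
$$\sum_{j=1}^J2jm^2\Big(1+\frac{2^{-j}n}m\Big)=O(ns+s^2\log^2n).\qquad∎$$

**Remark 3.6.** The same queries serve every larger regularization parameter $\lambda'\ge1$. Replacing $K$ by $K/\lambda'$ decreases $B$ and $\bar B$ in the PSD order, so the vector $p$ remains valid, and it puts a factor $(\lambda')^{-j}$ in front of the $j$th trace. The root mean squared error is then at most $\varepsilon d_1(K)/(10\lambda')$. By (2.1), this is at most $\varepsilon d_{\lambda'}(K)/10$.

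## A Omitted proofs: choosing the landmarks

All scores and sketches in this appendix are at level $\mu$.

**Lemma A.1 (Compression).** *Consider a family of $N$ vectors with covariance $C$, and let $k=1+d_\mu(C)$. With probability at least $0.99$, one can find a $4$-sketch of size $O(k)$ using $O(Nk\log n)$ queries.*

*Proof.* Fact 2.1 gives a $2$-sketch of size $O(k\log n)$, with covariance $\widehat C$. Use (2.2) to compute
$$u_i=2v_i^\top(\widehat C+\mu I)^{-1}v_i\in[\tau_i,4\tau_i]\qquad\text{for all } i.$$
Fact 2.2 then gives a $2$-sketch $(v_i')$ of size $O(k\log n)$ whose covariance $C'$ has $d_\mu(C')=O(k)$. Read its Gram matrix, which determines these vectors up to an isometry. Both sketches have at most $N$ vectors, so the cost so far is $O(Nk\log n)$.

The vectors $x_i=(C'+\mu I)^{-1/2}v_i'$ satisfy $\sum_ix_ix_i^\top\preceq I$ and $\sum_i\|x_i\|^2=d_\mu(C')$. By Fact 2.3, we obtain a $2$-sketch of $(v_i')$ of size $O(k)$ with no further queries. It is a $4$-sketch of the original family. ∎

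*Proof of Lemma 3.2.* Write $C_H=\sum_{i\in H}\phi_i\phi_i^\top$ and $C=C_{[n]}$. Form $H$ by keeping each index independently with probability $1/\log n$. With probability at least $0.995$, $|H|=O(n/\log n)$. Apply Lemma A.1 to $(\phi_i)_{i\in H}$. This costs $O(nk)$ queries and gives a sketch of size $O(k)$, with covariance $\widehat C_H$. With $O(nk)$ more queries, compute
$$u_i=\min\{1,\ 4\phi_i^\top(\widehat C_H+\mu I)^{-1}\phi_i\}\qquad(i\in[n]).$$
Let $x_i=\phi_i^\top(C_H+\mu I)^{-1}\phi_i$. The sketch property and $C_H\preceq C$ imply
$$\tau_i\le\min\{1,x_i\}\le u_i\le16\min\{1,x_i\},$$
where $\tau_i$ is the score of $\phi_i$ in the full family.

We bound $\sum_iu_i$ as in [8]. Put $y_i=\phi_i^\top(C_{H\cup\{i\}}+\mu I)^{-1}\phi_i$. This equals $x_i$ if $i\in H$ and $x_i/(1+x_i)$ otherwise, so $\min\{1,x_i\}\le2y_i$. Since $y_i$ is independent of the event $i\in H$,
$$\frac1{\log n}\,\mathbb E\sum_{i=1}^ny_i=\mathbb E\sum_{i\in H}y_i=\mathbb E\,d_\mu(C_H)\le k .$$
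By Markov's inequality, $\sum_iy_i=O(k\log n)$ with probability at least $0.995$, and then $\sum_iu_i=O(k\log n)$.

Fact 2.2 now gives a $2$-sketch of the full family with $O(k\log^2n)$ vectors and effective dimension $O(k)$. Compress it by Lemma A.1, at a cost of $O(k^2\log^3n)$ queries. The result is an $8$-sketch of the full family of size $O(k)$. The failure probabilities add up to less than $0.05$.

Let $T$ be the index set of this sketch and $\widehat C$ its covariance. Since $P\widehat CP=0$,
$$WW^\top=PCP\preceq8P(\widehat C+\mu I)P=8\mu P .$$
Thus $\|R\|\le8\mu$. For the variant, apply Lemma A.1 directly to the full family. ∎

## B Lower bounds

Each proof below uses an input distribution that does not depend on the algorithm. We fix the algorithm's random bits and average over them at the end.

### B.1 Accurate estimates on $0/1$ matrices

Write $F(K)=\sum_if(\lambda_i(K))$, where $\lambda_i(K)$ are the eigenvalues and $f(x)$ is $x/(x+\lambda)$ or $\log(1+x/\lambda)$. In both cases $f$ is concave and $f(0)=0$.

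Fix an integer $1\le s\le n/2$ and a number $\theta\in(0,1]$. Put $a=\lfloor n/(2s)\rfloor$, so that $n/(4s)\le a\le n/(2s)$. Each index $i$ receives a class $c_i\in[s]$ and a bit $z_i$ as follows.

- The first $as$ indices are *anchors*. Exactly $a$ of them lie in each class, and all have $z_i=1$.
- The other indices, at least $n/2$ in number, are *free*. Each receives a uniform class and is *undecided* with probability $\theta$. If it is undecided, $z_i$ is a fair bit. Otherwise $z_i=1$. All these choices are independent.

Set $K_{ii}=1$ and $K_{ij}=z_iz_j\mathbf 1\{c_i=c_j\}$ for $i\ne j$. After a permutation, $K$ is block diagonal with all-ones blocks, so it is PSD. If $N_c\ge a$ counts the indices of class $c$ with $z_i=1$, then
$$F(K)=\sum_{c=1}^sf(N_c)+f(1)\cdot\#\{i:z_i=0\}.\tag{B.1}$$

**Lemma B.1.** *Suppose $\theta n\ge10^4$, and let $\Delta=f(1)+f(a)-f(a+1)$. Any algorithm making $q\le ns/10^5$ queries satisfies*
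$$\Pr\Big[|\widehat F-F(K)|\le\Delta\sqrt{\theta n}/16\Big]\le0.35 .$$

*Proof.* We give the algorithm a stronger oracle. A query $(i,j)$ with $i\ne j$ reports whether $c_i=c_j$. If so, it also reveals $z_i$ and $z_j$, and we call both indices *exposed*. Diagonal queries carry no information.

*Few indices are exposed.* Let $t=\lfloor s/200\rfloor$. Fix a free index $i$, and condition on all variables except $c_i$. Consider the run in which every query involving $i$ is answered "different classes". This run does not depend on $c_i$, and the true run agrees with it until $i$ is exposed. For $i$ to be exposed within its first $t$ queries, $c_i$ must equal the class of one of its first $t$ partners in this run. That has probability at most $t/s$.

At most $2q/(t+1)$ indices occur in more than $t$ queries. The expected number of exposed free indices is therefore at most
$$\frac{nt}s+\frac{2q}{t+1}\le\frac n{200}+\frac{400q}s\le\frac n{100}.$$

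Until $i$ is exposed, no answer depends on $z_i$ or on whether $i$ is undecided. So being exposed is independent of being undecided, and the expected number of exposed undecided indices is at most $\theta n/100$. By Markov's inequality, this number exceeds $0.15\,\theta n$ with probability at most $0.07$. By Chebyshev's inequality, there are fewer than $0.4\,\theta n$ undecided indices with probability at most $100/(\theta n)\le0.01$. Hence, with probability at least $0.92$, the number $u$ of unexposed undecided indices is at least $\theta n/4$.

*The remaining bits move $F$.* Condition on the classes, the set of undecided indices and the transcript, and suppose $u\ge\theta n/4$. Given the first two, the algorithm is a decision tree on the undecided bits. The $u$ unread bits are thus uniform on $\{0,1\}^u$, while $\widehat F$ is fixed.

By (B.1), changing one of these bits from $0$ to $1$ decreases $F$ by
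$$f(1)+f(N)-f(N+1)=\int_0^N\!\!\int_0^1-f''(x+y)\,dy\,dx\ \ge\ \Delta,\tag{B.2}$$
where $N\ge a$ is the current value of $N_c$ for its class. Consider the set of assignments for which $|\widehat F-F|\le\Delta\sqrt{\theta n}/16$. By (B.2), every chain in this set has at most $1+\sqrt{\theta n}/8$ elements, so the set is a union of at most that many antichains. By Sperner's theorem, each antichain has probability at most
$$\binom u{\lfloor u/2\rfloor}2^{-u}\le\frac1{\sqrt u}\le\frac2{\sqrt{\theta n}}.$$
The set therefore has probability at most $0.02+0.25$. Adding $0.08$ proves the lemma. ∎

**Theorem B.2.** *Let $n\ge10^4$ and $1\le d\le n$. The following bounds hold for algorithms that succeed with probability $2/3$ on all PSD $0/1$ matrices with unit diagonal and $d_\lambda\le d$.*

*(a) Let $s$ be an integer with $d\le s\le n/2$, and let $\lambda=n/d$. Estimating $F$ to additive error $d^2/(256s\sqrt n)$ requires $\Omega(ns)$ queries. Here every such matrix has $F(K)\le d$.*

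*(b) Let $d\ge10^4$ and $\lambda=1$. Estimating $F$ to additive error $\sqrt d/64$ requires $\Omega(nd)$ queries.*

*Proof.* (a) We have $d_\lambda\le F\le\operatorname{tr}(K)/\lambda=d$. Take $\theta=1$. Both choices of $f$ satisfy $-f''\ge1/(4\lambda^2)$ on $[0,\lambda]$, and $a+1\le2a\le n/s\le\lambda$. The integral in (B.2) gives
$$\Delta\ge\frac a{4\lambda^2}\ge\frac{d^2}{16ns}.$$
Now apply Lemma B.1.

(b) Take $s=\lfloor d/2\rfloor$ and $\theta=d/n$. By Chebyshev's inequality, at most $d$ bits are zero with probability at least $1-2/d$. In that case (B.1) gives $d_1(K)\le s+d/2\le d$. A correct algorithm therefore succeeds on our distribution with probability more than $0.66$. Since $\Delta\ge2f(1)-f(2)\ge1/4$, Lemma B.1 applies. ∎

### B.2 Constant-factor estimates

The instance has two layers. The first hides which indices are marked until an index has been queried $k$ times. The second hides the rank of the marked part until more than $k$ marked indices have been found.

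We identify an entry with an unordered pair of indices, possibly equal. The *load* of an index in a set $E$ of entries is the number of off-diagonal entries of $E$ that contain it.

**Lemma B.3.** *Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^k$. Suppose that every entry of $E$ contains an index of $U$, and that every index of $U$ has load at most $k-1$ in $E$. Then $(\langle g_i,g_j\rangle)_{\{i,j\}\in E}$ almost surely has a conditional Lebesgue density given $(g_j)_{j\notin U}$.*

*Proof.* Reveal the vectors $g_i$, $i\in U$, one at a time. The entries that become determined with $g_i$ are its inner products with $r\le k-1$ earlier vectors, and possibly $\|g_i\|^2$. The earlier vectors are almost surely linearly independent, so the inner products form a nondegenerate Gaussian vector. The squared norm is a function of these inner products plus an independent $\chi^2_{k-r}$ variable. Each group of entries thus has a density given the past, and so the groups have a joint density. ∎

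**Lemma B.4.** *Suppose the random vector $V$ has a conditional density given $\Omega$, and let $u(\Omega)$ be any measurable vector. The total variation distance between $(V,\Omega)$ and $(V+t\,u(\Omega),\Omega)$ tends to $0$ as $t\to0$.*

*Proof.* If $\psi_\Omega$ is the conditional density, the distance is $\frac12\mathbb E\int|\psi_\Omega(v)-\psi_\Omega(v-tu(\Omega))|\,dv$. Translation is continuous in $L^1$, and dominated convergence applies. ∎

**Theorem B.5.** *For $1\le d\le n$ and both choices of $F$, we have $Q_F(n,d,1/2)=\Omega(nd)$.*

*Proof.* A correct algorithm distinguishes $K=0$ from $K=\lambda e_ie_i^\top$ with $i$ uniform, which takes at least $n/3$ queries. We may therefore assume that $k=\lfloor d/13\rfloor\ge250$.

Let $g_i,h_i$ be standard Gaussian vectors in $\mathbb R^k$, and let $z_i$ be Bernoulli with mean $\theta=10k/n$, all independent. Call $i$ *marked* if $z_i=1$. For parameters $\alpha,\beta>0$, define the PSD matrices
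$$K^0_{ij}=\langle g_i,g_j\rangle+\alpha z_iz_j\langle h_i,h_j\rangle,\qquad K^1=K^0+\beta\operatorname{diag}(z).$$

Suppose an algorithm makes $q\le nk/1000$ queries, without repetition. Let $M$ be the finite number of sequences of at most $q$ distinct entries. An index is *opened* when its load among the queried entries reaches $k$. At most $2q/k$ indices are opened. We choose $\alpha$, then $\beta$, then $\lambda$, each independently of the algorithm.

*Step 1: few marked indices are opened on $K^0$.* Fix $i$ and a set $E$ in which $i$ has load at most $k-1$. Let $\Omega$ consist of all variables except $g_i$ and $z_i$. The entries of $K^0_E$ that do not contain $i$ are functions of $\Omega$. When $z_i=0$, the other entries have a conditional density by Lemma B.3. Setting $z_i=1$ shifts them by $\alpha$ times a function of $\Omega$.

There are finitely many pairs $(i,E)$. By Lemma B.4, we can fix $\alpha>0$ so that, for all of them, the laws of $K^0_E$ given $z_i=0$ and given $z_i=1$ are within $1/(nM)$ in total variation.

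The event that $i$ is opened is a disjoint union of at most $M$ events. Each says that the queries begin with a given sequence whose last query opens $i$. Such an event is determined by the answers before that last query, among which $i$ has load $k-1$. Hence
$$\big|\Pr[i\text{ opened}\mid z_i=1]-\Pr[i\text{ opened}\mid z_i=0]\big|\le1/n .$$
The expected number of opened marked indices is therefore at most
$$\theta\sum_{i=1}^n\Big(\Pr[i\text{ opened}]+\frac1n\Big)\le\theta\Big(\frac{2q}k+1\Big)\le\frac{20q}n+1\le0.024\,k .$$
Call a pair $(z,E)$ *good* if at most $k$ marked indices have load at least $k$ in $E$. By Markov's inequality, on $K^0$ the marks and the final query set form a good pair with probability at least $0.97$.

*Step 2: good pairs do not distinguish the two matrices.* Fix a good pair $(z,E)$. Let $O$ be the set of marked indices of load at least $k$, and let $U$ be the set of other marked indices. Split $E$ into three parts:

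- $E_1$, the entries with both indices in $O$;
- $E_2$, the entries containing an index of $U$;
- $E_3$, the rest.

Let $\Omega=(g_j)_{j\notin U}$. Every entry of $E_3$ has an unmarked index and avoids $U$, so $K^0_{E_3}$ is a function of $\Omega$. Since $|O|\le k$, Lemma B.3 applied to the vectors $h_i$ shows that $K^0_{E_1}$ has a density given $\Omega$. Applied to the vectors $g_i$, it shows that $K^0_{E_2}$ has a density given $\Omega$ and all the $h_i$. Thus $K^0_{E_1\cup E_2}$ has a density given $\Omega$.

The difference $K^1_E-K^0_E$ is $\beta$ times a fixed vector supported on $E_1\cup E_2$. By Lemma B.4, we can fix $\beta>0$ so that, for every good pair, the laws of $K^0_E$ and $K^1_E$ given $z$ are within $0.01/M$ in total variation.

Let $\mathcal A$ be any event defined by the output. The event that the full query sequence equals a given sequence and $\mathcal A$ occurs is determined by the entries in that sequence. Summing over the sequences that are good for $z$, and averaging over $z$, we get
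$$\Pr_{K^1}[\mathcal A]\ge\Pr_{K^0}[\mathcal A]-0.04.\tag{B.3}$$

*Step 3: the values of $F$ differ.* Let $|z|$ be the number of marked indices. Then
$$\operatorname{rank}K^0\le2k,\qquad|z|\le\operatorname{rank}K^1\le|z|+k .$$
By Chebyshev's inequality, $8k\le|z|\le12k$ with probability at least $1-2.5/k\ge0.99$. On this event, both matrices have effective dimension at most $13k\le d$ for every $\lambda$.

As $\lambda\to0$, both $d_\lambda(K)$ and $\Gamma_\lambda(K)/\log(1/\lambda)$ tend to $\operatorname{rank}K$. Let $\widetilde F$ be whichever of these corresponds to $F$, and normalize the output in the same way. For small enough $\lambda$, with probability at least $0.98$ both matrices satisfy the promise, $\widetilde F(K^0)\le2.2k$ and $\widetilde F(K^1)\ge7k$.

An answer with relative error $1/2$ is then at most $3.3k$ on $K^0$ and at least $3.5k$ on $K^1$. Let $\mathcal A$ be the event that the output is at most $3.4k$. A correct algorithm has $\Pr_{K^0}[\mathcal A]\ge0.65$ and $\Pr_{K^1}[\mathcal A]\le0.36$. This contradicts (B.3). ∎

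### B.3 Proofs of Theorem 1.2 and Corollary 1.5

*Proof of Theorem 1.2.* In Theorem 3.1 we have $s=O(q^\star/n)$. Stopping the algorithm if it exceeds its budget gives
$$Q_F=O\big(q^\star+(q^\star/n)^2\log^3n\big),$$
which is $O(q^\star)$ when $q^\star=O(n^2/\log^3n)$. If $q^\star\log n\le n^2$, the variant uses $O(q^\star\log n)$ queries. Otherwise we read the whole matrix.

For the lower bound, Theorem B.5 gives $\Omega(nd)$. It remains to prove $\Omega(\min\{n^2,d\sqrt n/\varepsilon\})$. Put
$$s=\Big\lfloor\min\Big\{\frac n2,\ \frac d{256\,\varepsilon\sqrt n}\Big\}\Big\rfloor .$$
If $s<d$ or $n<10^4$, the desired bound is $O(nd)$ and is already proved. Otherwise, on the matrices of Theorem B.2(a), relative error $\varepsilon$ implies additive error at most $\varepsilon d\le d^2/(256s\sqrt n)$. This requires $\Omega(ns)$ queries, as desired. ∎

*Proof of Corollary 1.5.* Apply Theorem 3.1 with $\varepsilon=1/d$. The additive error is at most $1$. The cost is $O(nd+d^2\sqrt n)$ when $d\le n^{3/4}/\log^{3/2}n$, since this quantity is then $O(n^2/\log^3n)$.

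Conversely, $\sqrt d/64\ge1$, so Theorem B.2(b) gives $\Omega(nd)$. Let $s=\lfloor\min\{n/2,\ d^2/(256\sqrt n)\}\rfloor$. If $s\ge d$, Theorem B.2(a) gives $\Omega(\min\{n^2,d^2\sqrt n\})$. If $s<d$, this bound already follows from $\Omega(nd)$. ∎
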